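# The Price of One-Sided Error in Frequent Directions

Claude

*Autonomous unpublished manuscript*

## Abstract

The Frequent Directions sketch $B$ of a matrix $A$ has small covariance error, and it never overestimates: $B^TB\preceq A^TA$. Huang (2019) removed the accuracy parameter $\alpha$ from the leading term of its running time, but kept only the first property. We determine the cost of the second. Even for 0/1 matrices and additive error $\alpha\|A\|_F^2$, computing a sketch that never overestimates is equivalent, up to logarithmic factors and lower order terms, to multiplying a sparse matrix exactly by $1/\alpha$ dense vectors. Relaxing the requirement to $B^TB\preceq K\cdot A^TA$ divides this cost by $K$, and by no more. We also give a space-optimal streaming algorithm with leading time $O(\mathsf{nnz}(A)(k+1+\frac1{K\alpha}))$, where $k$ is the rank parameter. For a matrix with $d$ columns distributed over $s$ servers, we prove an unconditional analogue: $\Omega(sd\log d/(K\alpha))$ bits of communication are necessary, and this is tight for $K\le\sqrt{s/\log d}$.

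**Keywords:** Frequent Directions, One-Sided Error, Matrix Multiplication, Communication Complexity

## 1. Introduction

Frequent Directions (FD), due to Liberty (2013), reads the rows of $A\in\mathbb R^{n\times d}$ once and keeps a matrix $B$ with $O(k+1/\alpha)$ rows such that

$$0\ \preceq\ A^TA-B^TB\ \preceq\ \alpha\|A-[A]_k\|_F^2\cdot I. \tag{1}$$

Here $[A]_k$ is the best rank-$k$ approximation of $A$. The right inequality (Ghashami and Phillips, 2014) gives the optimal tradeoff between space and error (Woodruff, 2014). The left inequality says that the error is itself a covariance matrix. It implies $(B^TB+\lambda I)^{-1}\succeq(A^TA+\lambda I)^{-1}$ for every $\lambda>0$, so ridge leverage scores and confidence widths computed from $B$ are never too small.

Huang (2019) reduced the leading term of the running time from $\mathsf{nnz}(A)(k+1/\alpha)$ to $\mathsf{nnz}(A)(k+1)$, and tied the remaining factor to matrix multiplication. His algorithms rescale randomly sampled rows, and so give up the left inequality. This raises the following question.

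- *How much of the speedup survives if the sketch may not overestimate, or may do so only by a bounded factor?*

### 1.1. Problem Definitions

Write $\tau_k(A)=\|A-[A]_k\|_F^2$, with $\tau_0(A)=\|A\|_F^2$. Following Huang (2019), $B$ is an *$(\alpha,k)$-cov-sketch* of $A$ if $\|A^TA-B^TB\|_2\le\alpha\tau_k(A)$.

**Definition 1 (Dominated Sketch)** *For $K\ge1$, a sketch $B$ of $A$ is $K$-dominated if $B^TB\preceq K\cdot A^TA$. We call $K$ the overshoot. A $1$-dominated sketch is called one-sided.*

Row sampling can have very large overshoot. Let $A=[\mathbf 1,I_n]$, and let $B=SA$ be a $K$-dominated $(1/4,0)$-cov-sketch built from $m$ rows of $A$. Then $\|S\|_2^2\le K$ and $n/2\le\|S\mathbf 1\|^2\le Km$, so $K\ge n/(2m)$.

We compare sketching with the following problem.

**Definition 2 (Multiplication Exponent)** *A number $\mu\in[0,1]$ is a multiplication exponent if, for integer matrices $M\in\mathbb Z^{n\times d}$ and $C\in\mathbb Z^{n\times\ell}$ with entries bounded by $\mathrm{poly}(nd)$, a randomized algorithm computes $M^TC$ exactly in time*

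$$\tilde O\big(\mathsf{nnz}(M)\,\ell^{\mu}+(n+d)\,\mathrm{poly}(\ell)\big).$$

The schoolbook algorithm gives $\mu=1$.

### 1.2. Previous Results

Sparse versions of FD achieve (1) with leading time $O(\mathsf{nnz}(A)(k+1/\alpha))$ (Luo et al., 2016), or within logarithmic factors of it (Ghashami et al., 2016).

Building on Musco and Woodruff (2017), Huang (2019) showed that $M^TC$ can be read off an $(O(1),k)$-cov-sketch of $[M,wC]$, where $C$ has $k$ columns and $w$ is a large weight. This works because the permitted error does not grow with $w$. The argument gives nothing for $k=0$, and it does not address the dependence on $\alpha$.

For rows distributed over $s$ servers and $k=0$, Huang et al. (2021) gave a randomized protocol that sends $O(\sqrt{s\log d}\cdot d/\alpha)$ words. They also proved that deterministic protocols need $\Omega(sd/\alpha)$ bits. Their randomized protocol rescales samples too.

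### 1.3. Our Contributions

1. We give a space-optimal streaming algorithm for $K$-dominated sketches (Theorem 6). Its leading term equals that of sparse FD at $K=1$, and that of Huang's algorithm once $K\ge1/(\alpha(k+1))$.

2. We prove that the whole tradeoff between time and overshoot is equivalent to matrix multiplication (Theorem 7). The main step recovers an *exact* product from $\tilde O(K)$ dominated sketches of 0/1 matrices, each having only *additive* error. In particular, the factor $1/\alpha$ in sparse FD can be improved polynomially, with no restriction on space, if and only if some $\mu<1$ is a multiplication exponent.

3. We prove an unconditional lower bound of $\Omega(sd\log d/(K\alpha))$ bits for randomized distributed protocols, and match it for $K\le\sqrt{s/\log d}$ (Theorem 11). Thus the saving of Huang et al. (2021) is impossible for one-sided sketches.

| | Overshoot | Time per nonzero entry |
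|---|---|---|
| Sparse FD (Luo et al., 2016) | $1$ | $O(k+1/\alpha)$ |
| FFDsparse (Huang, 2019) | no guarantee | $O(k+1)$ |
| DominatedFD (**new**) | $K$ | $O(k+1+1/(K\alpha))$ |
| Equivalent to exponent $\mu$ (**new**) | $K$ | $\tilde O((k+1)^\mu+\alpha^{-\mu}/K)$ |

Table 1: Leading terms for $(\alpha,k)$-cov-sketches. The first three rows use one pass and optimal space. The last row does not restrict space.

### 1.4. Other Related Work

Alman and Vassilevska Williams (2026) recently found a faster way to compute selected entries of thin matrix products. Related techniques speed up sparse-times-dense products in some parameter ranges (arXiv:2612.46974, Corollary 7.8). We therefore do not assume that the schoolbook algorithm is optimal, and prove the equivalence for every $\mu$.

### 1.5. Preliminaries and Notation

We use the model of Huang (2019). Input entries are integers bounded by $\mathrm{poly}(nd)$, real arithmetic has unit cost, and the SVD of an $h\times d$ matrix takes $O(dh^2)$ time. We assume $k\le d$ and $1/d\le\alpha<1$. Randomized algorithms succeed with probability at least $2/3$ unless stated otherwise, and $\tilde O$ hides factors polylogarithmic in $nd$.

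The matrices $[A;B]$ and $[A,B]$ are vertical and horizontal concatenations. We write $\mathsf{nnz}(A)$ for the number of nonzero entries, and $\langle X,Y\rangle=\mathsf{trace}(X^TY)$.

### 1.6. Tools

**Frequent Directions.** The algorithm $\mathsf{FD}_h$ inserts a block $G$ of $O(h)$ rows into its sketch $B$ as follows. It subtracts the $h$th largest squared singular value of $[B;G]$ from all squared singular values, truncating at zero. In $O(dh^2)$ time this gives the new sketch $B_+$ and a *residual* $E$ with $O(h)$ rows, where $B^TB+G^TG=B_+^TB_+ +E^TE$.

**Theorem 3 (Liberty, 2013; Ghashami and Phillips, 2014)** *If $B$ is the $\mathsf{FD}_h$ sketch of $A$ and $k<h$, then*

$$0\preceq A^TA-B^TB\preceq\frac{\tau_k(A)}{h-k}I,\qquad \|A\|_F^2-\|B\|_F^2\le\frac{h}{h-k}\tau_k(A).$$

**Range finding.** Let $\mathsf{Range}(G,h)$ draw a Gaussian matrix $\Omega\in\mathbb R^{d\times2h}$ and return a matrix $Z$ whose rows are an orthonormal basis of the column space of $G\Omega$. With $R=G-Z^TZG$, we have $G^TG=(ZG)^T(ZG)+R^TR$.

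**Theorem 4 (Halko et al., 2011)** *If $h\ge\max(2k,8)$, then $\mathbb E\|R\|_F^2=O(\tau_k(G))$ and $\mathbb E\|R\|_2^2=O(\tau_k(G)/h)$. If $\mathsf{rank}(G)\le2h$, then $R=0$ almost surely.*

To obtain this form, apply their Theorems 10.7 and 10.8 with rank and oversampling both equal to $h$, and use $\sigma_{h+1}^2\le2\tau_k(G)/h$. For $t\ge1$, each squared norm is at most $O(t^4)$ times the stated bound, except with probability $O(t^{-h})+e^{-t^2/2}$. Integrating over $t$ gives the expectations.

**Sampling.** We use the variance argument of Drineas et al. (2006), with a floor on the probabilities.

**Lemma 5** *Let $H=[H_1;H_2;\dots]$, let $\Phi\ge\|H\|_F^2$, and let $1\le K\le\infty$. Form $G$ by keeping each $H_t/\sqrt{p_t}$ independently with probability*

$$p_t\ge\min\Big(1,\max\Big(\frac1K,\frac{\|H_t\|_F^2}{\alpha^2\Phi}\Big)\Big).$$

*Then $\mathbb E\|G\|_F^2=\|H\|_F^2$ and $\mathbb E\|H^TH-G^TG\|_2\le\alpha\Phi$. For finite $K$, we always have $G^TG\preceq K H^TH$.*

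**Proof** The first and last claims are immediate. By independence,

$$\mathbb E\|H^TH-G^TG\|_F^2\le\sum_{t:\,0<p_t<1}\frac{\|H_t\|_F^4}{p_t}\le\alpha^2\Phi^2.\qquad\blacksquare$$

**Norm estimation.** Multiplying a matrix by $O(\log(nd))$ Gaussian vectors gives all its row norms within a factor $1\pm0.1$, with probability $1-1/\mathrm{poly}(nd)$ (Johnson and Lindenstrauss, 1984).

## 2. Streaming Algorithm for Dominated Sketches

**Theorem 6 ($\mathsf{DominatedFD}$)** *Let $L=k+1/\alpha$ and $K\ge1$. There is a one-pass algorithm that uses $O(dL)$ space and returns a matrix with $O(L)$ rows. The output is always $K$-dominated, and it is an $(\alpha,k)$-cov-sketch with probability $0.99$. The expected running time is*

$$O\Big(\mathsf{nnz}(A)\Big(k+1+\frac1{K\alpha}\Big)+nL^2\Big)+\tilde O(dL^4).$$

**Overview of the algorithm.** As in Huang (2019), we compute a coarse sketch of rank $O(k)$ and sample its residual. To bound the overshoot, we keep every part of the residual with probability at least $1/K$. The sample is then too large to process as a dense matrix. We therefore sample whole blocks, store them in factored form, and compress them in batches, in the spirit of Ghashami et al. (2016).

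**Algorithm 1** $\mathsf{DominatedFD}$

1. Set $h=2k+8$, $m=\lceil1/(\alpha h)\rceil$ and $g=mh$. Set $F=\eta$, where $\eta=1/\mathrm{poly}(nd)$ is a known lower bound on $1/\|A\|_F^2$. The sketches $B,Q$ and the buffer start empty.
2. Cut the stream into blocks $A_t$, closing a block when it has $d$ rows or at least $dh$ nonzero entries. For each block, do the following.
   - (a) Compute $Z_t=\mathsf{Range}(A_t,h)$ and $A_t'=Z_tA_t$. Insert $A'_t$ into the $\mathsf{FD}_h$ sketch $B$, and let $E_t$ be the residual.
   - (b) Represent $H_t=[A_t-Z_t^TA'_t;\,E_t]$ by $(A_t,Z_t,A_t',E_t)$. Add $f_t=\|H_t\|_F^2=\|A_t\|_F^2-\|A_t'\|_F^2+\|E_t\|_F^2$ to $F$.
   - (c) With probability $p_t=\min(1,\max(1/K,\ f_t/(\alpha^2F)))$, append $H_t/\sqrt{p_t}$ to the buffer.
   - (d) *Flush* the buffer if it holds $m$ blocks, if its blocks come from at least $d$ rows of $A$, or if the stream has ended. To flush contents $G_j$, insert $\mathsf{Range}(G_j,g)\cdot G_j$ into the $\mathsf{FD}_g$ sketch $Q$ and empty the buffer.
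3. Return $[B;Q]$.

**Correctness.** Let $A'$, $H$ and $G$ be the vertical concatenations of the $A'_t$, the $H_t$ and the $G_j$. By construction,

$$A^TA=B^TB+H^TH,\qquad Q^TQ\preceq G^TG\preceq KH^TH.$$

Hence $[B;Q]$ is $K$-dominated.

If $\mathsf{rank}(A)<h$, then $H=0$ almost surely and the sketch is exact. Otherwise let $r=\mathsf{rank}(A)>2k$. We bound the tail from below as in Clarkson and Woodruff (2009). The product of the nonzero eigenvalues of $A^TA$ is a positive integer, so $\sigma_1\ge1$ and $\sigma_1^{k}\sigma_{k+1}^{r-k}\ge1$. It follows that $\tau_k(A)\ge\sigma_{k+1}^2\ge\sigma_1^{-2}\ge\eta$.

Projecting every block on the top $k$ right singular vectors of $A$ shows that $\sum_t\tau_k(A_t)\le\tau_k(A)$. Also $\tau_k(A')\le\tau_k(A)$, because $A'^TA'\preceq A^TA$. Theorems 3 and 4 give

$$\mathbb E\|H\|_F^2\le O(1)\sum_t\tau_k(A_t)+2\tau_k(A)=O(\tau_k(A)).$$

Steps (a) and (b) do not depend on the sampling. We can thus condition on them and apply Lemma 5 with $\Phi=\eta+\|H\|_F^2$. This gives $\mathbb E\|H^TH-G^TG\|_2=O(\alpha\tau_k(A))$.

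Finally, Theorems 3 and 4 with rank parameter $0$, together with $g\ge1/\alpha$, give

$$\mathbb E\|G^TG-Q^TQ\|_2\le O(1/g)\cdot\mathbb E\sum_j\|G_j\|_F^2=O(\alpha\tau_k(A)).$$

The error bound follows from the triangle inequality and Markov's inequality, after scaling $\alpha$ by a constant.

**Space and running time.** There are $\nu\le\mathsf{nnz}(A)/(dh)+n/d+1$ blocks. Each occupies $O(dh)$ words and takes $O(dh^2)$ time in steps (a)–(c). The total time for these steps is $O(\mathsf{nnz}(A)h+(n+d)h^2)$.

The buffer occupies $O(dg)$ words and has $O(d+g)=O(d)$ rows. It can be multiplied by a vector on either side in $O(dg)$ time. A flush therefore needs $O(dg)$ space and $O(dg^2)$ time.

If $\nu'$ blocks are sampled, there are at most $\nu'/m+n/d+1$ flushes. Let $F_t$ be the value of $F$ after block $t$. Since $f_t/F_t\le\ln(F_t/F_{t-1})$ and $F_\nu\le\eta+\|A\|_F^2$, we have $\mathbb E\nu'\le\nu/K+O(\alpha^{-2}\log(nd))$. The expected time of all flushes is thus

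$$O\big(\mathsf{nnz}(A)\,g/K+(n+d)g^2+dgh\,\alpha^{-2}\log(nd)\big).$$

Since $g\le h+1/\alpha$, this proves Theorem 6.

## 3. On the Equivalence Between Dominated Sketching and Matrix Multiplication

**Theorem 7** *Fix $0\le\kappa\le\mu\le1$. The following statements are equivalent.*

*(i) $\mu$ is a multiplication exponent.*

*(ii) For all $\alpha$, $k$ and $K$, a $K$-dominated $(\alpha,k)$-cov-sketch with $O(k+1/\alpha)$ rows can be computed in time*

$$\tilde O\Big(\mathsf{nnz}(A)\Big((k+1)^\mu+\frac{\alpha^{-\mu}}K\Big)+(n+d)\,\mathrm{poly}(k+1/\alpha)\Big).$$

*(iii) For all $\alpha$, an $\alpha^{-\kappa}$-dominated $(\alpha,0)$-cov-sketch of a 0/1 matrix, with $\mathrm{poly}(1/\alpha)$ rows, can be computed in time*

$$\tilde O\big(\mathsf{nnz}(A)\,\alpha^{\kappa-\mu}+(n+d)\,\mathrm{poly}(1/\alpha)\big).$$

The case $\kappa=0$ characterizes one-sided sketching. The case $\kappa=\mu$ says that overshoot $\alpha^{-\mu}$ is attainable in nearly input-sparsity time exactly when $\mu$ is a multiplication exponent.

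Statement (iii) is a special case of (ii). We prove (i)$\Rightarrow$(ii) in Section 3.1 and (iii)$\Rightarrow$(i) in Section 3.2.

### 3.1. From Multiplication to Dominated Sketches

The idea is that an ordinary sketch of $G^T$ can be turned into a one-sided sketch of $G$ by a single product. We may assume $K\le1/\alpha$, since a larger $K$ does not change the claimed time. By repetition, we may assume that all products are correct. Each of the constantly many remaining events below holds with probability $0.99$ for suitable constants.

**Removing the top directions.** Let $\Omega$ be a random sign matrix with $O(k)$ columns, and let the rows of $Z$ be an orthonormal basis of the column space of $A\Omega$. Put $A'=ZA$ and $R=A-Z^TA'$. Then

$$A^TA=A'^TA'+R^TR,\qquad \|R\|_F^2=O(\tau_k(A)),$$

where the bound is due to Clarkson and Woodruff (2009). For $k=0$, take $R=A$.

We obtain $Z$ and $A'$ from the two integer products $A\Omega$ and $(A\Omega)^TA$, with $(n+d)\,\mathrm{poly}(k)$ further work. The matrix $R$ is kept implicitly. It can be multiplied by a vector on either side in time $O(\mathsf{nnz}(A)+(n+d)(k+1))$. If $R=0$, return $A'$.

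**Sampling the residual.** Estimate the row norms of $R$, and apply Lemma 5 to its rows with $\Phi=\|R\|_F^2$. This selects a set $\mathcal I$ of rows and gives $G=\Delta R_{\mathcal I}$, where $\Delta$ is diagonal with entries in $[1,\sqrt K]$. We have $G^TG\preceq KR^TR$ and, by Markov's inequality,

$$\|R^TR-G^TG\|_2=O(\alpha\tau_k(A)),\quad \|G\|_F^2=O(\tau_k(A)),\quad \mathsf{nnz}(A_{\mathcal I})=O\Big(\frac{\mathsf{nnz}(A)}K+\frac d{\alpha^2}\Big).$$

If $G=0$, return $A'$.

**Sketching the transpose.** Estimate the row norms of $G^T$, and sample $O(\alpha^{-2})$ of these rows by Lemma 5 with no floor on the probabilities. Write them out and apply FD. In time $\tilde O(\mathsf{nnz}(A)+(n+d)\,\mathrm{poly}(k+1/\alpha))$, this gives a matrix $D$ with $O(1/\alpha)$ rows such that

$$\|GG^T-D^TD\|_2=O(\alpha\|G\|_F^2). \tag{2}$$

In particular, $\|D\|_2=O(\|G\|_F)$.

Let $\varepsilon$ be $\alpha\|G\|_F$ divided by the square root of the number of entries of $D$. Round $D\Delta/\varepsilon$ to an integer matrix $\Gamma$, whose entries are polynomially bounded. The matrix $\tilde D=\varepsilon\Gamma\Delta^{-1}$ satisfies $\|\tilde D-D\|_F\le\alpha\|G\|_F$, so it also satisfies (2).

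**The last product.** Compute the integer product $\Gamma A_{\mathcal I}$. With lower order work, this yields $\tilde DG=\varepsilon\Gamma R_{\mathcal I}$. It therefore also yields $Q=\tilde ZG$, where the rows of $\tilde Z$ are an orthonormal basis of the row space of $\tilde D$.

Let $\Pi=I-\tilde Z^T\tilde Z$. Then $G^TG-Q^TQ=G^T\Pi G\succeq0$. Since $\tilde D\Pi=0$,

$$\|G^T\Pi G\|_2=\|\Pi GG^T\Pi\|_2=\|\Pi(GG^T-\tilde D^T\tilde D)\Pi\|_2=O(\alpha\tau_k(A)).$$

Hence $[A';Q]$ is a $K$-dominated $(O(\alpha),k)$-cov-sketch. We have multiplied $A$ twice by $O(k)$ vectors, and $A_{\mathcal I}$ once by $O(1/\alpha)$ vectors. Scaling $\alpha$ by a constant proves (ii).

### 3.2. From Dominated Sketches to Multiplication

**Theorem 8** *Let $M\in\{0,1\}^{n\times d}$ and $C\in\{0,1\}^{n\times\ell}$, where $\ell\le\min(n,d)$, and let $N=8(\mathsf{nnz}(M)+n\ell)$. There is an $\alpha=1/\Theta(\ell\log N)$ with the following property for every $1\le K\le1/\alpha$.*

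*Suppose that a routine computes $K$-dominated $(\alpha,0)$-cov-sketches with $r$ rows. Then $M^TC$ can be computed exactly, with high probability, using $\tilde O(K)$ calls to the routine and $\tilde O(N+(n+d)r\ell)$ additional time per call. Each call is on a 0/1 matrix $A$ with $n$ rows, $\tilde O(n+d\ell)$ columns and $\tilde O(N)$ nonzero entries.*

*This remains true if domination is weakened to*

$$B^TB\preceq KA^TA+\gamma I,\qquad \gamma=(64N)^{-2}. \tag{3}$$

The last statement shows that the result does not depend on enforcing domination to infinite precision.

**Overview of the reduction.** A dominated sketch vanishes on the null space of $A$. If $A=[X,M,I_n]$, it must therefore have the form $[SX,SM,S]$. However coarse the sketch is, it contains the exact product of $M$ with some matrix $S$, together with $S$ itself.

The routine is free to choose $S$. But we can design $X$ so that the accuracy guarantee forces $S$ to correlate with a target $Y$ of our choice. We then subtract from $Y$ a combination of the rows of $S$, whose product with $M^T$ we know, and repeat on the remainder. This is a form of classical iterative refinement. The bound $\|S\|_2^2\le K$ determines its rate of convergence.

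**The reduction.** Let $b=q+\lceil\log_2N\rceil$ and $\alpha=1/(20b\ell)$, where $q=O(\log N)$ is an integer large enough that $2^q\ge128bN/\alpha$.

Let $Y$ be an integer matrix with entries smaller than $2^b$ in magnitude. The binary digits of its positive and negative parts give an expansion $Y=\sum_{j=1}^{2b}c_jX_j$. Each $c_j$ is a signed power of two and each $X_j$ is a 0/1 matrix, which we call a *plane* of $Y$. The digits of any one entry have the same sign, so

$$\sum_jc_j^2\,\mathsf{nnz}(X_j)\le\|Y\|_F^2. \tag{4}$$

The following procedure drives $Y$ to zero while keeping $P+M^TY$ almost constant.

**Algorithm 2** $\mathsf{MultiplyBySketching}$

Start with $Y=2^qC$ and $P=0\in\mathbb R^{d\times\ell}$, and repeat the following steps.

1. For each plane with $\mathsf{nnz}(X_j)<N/d$, compute $c_jM^TX_j$ directly, add it to $P$, and subtract $c_jX_j$ from $Y$. If now $Y=0$, return $P/2^q$ rounded to the nearest integer matrix.
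2. Let $X$ consist of $t_j=\lceil N/\mathsf{nnz}(X_j)\rceil$ copies of each remaining plane $X_j$, placed side by side. Let $A=[X,M,I_n]$.
3. Let $T$ have $\ell$ columns and one row for each column of $A$. It has the block $(c_j/t_j)I_\ell$ for each copy of $X_j$, and is zero elsewhere. Thus $AT=Y$.
4. Compute a sketch $B=[B_X,B_M,S]$ of $A$, partitioned in the same way as $A$. Put $W=BT$ and
$$Y^+=Y-\frac{S^TW}{4K},\qquad P^+=P+\frac{B_M^TW}{4K}.$$
5. Replace $P$ by $P^+$. Replace $Y$ by $Y^+$ with every entry rounded toward zero.

If $A$ has fewer than $1/\alpha$ columns, we pad it with zero columns for the call and discard those columns of the sketch.

**Lemma 9** *Let $y=\|Y\|_F$ in step 4. If $B$ is an $(\alpha,0)$-cov-sketch of $A$ satisfying (3), then*

$$\|Y^+\|_F^2\le\Big(1-\frac1{8K}\Big)y^2, \tag{5}$$

$$\big\|(P^++M^TY^+)-(P+M^TY)\big\|_F\le\frac{\sqrt{\gamma N}}{3K}\,y. \tag{6}$$

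**Proof** We have $N\le t_j\,\mathsf{nnz}(X_j)\le2N$, and hence $\|A\|_F^2\le5bN$. By (4),

$$T^TT=\theta I_\ell,\qquad\text{where}\quad\theta=\sum_j\frac{c_j^2}{t_j}\le\frac{y^2}N. \tag{7}$$

The accuracy guarantee now gives

$$\big|\|W\|_F^2-y^2\big|\le\alpha\|A\|_F^2\|T\|_F^2\le\frac{5bN}{20b\ell}\cdot\frac{\ell y^2}N=\frac{y^2}4. \tag{8}$$

By (3), $\|S\|_2^2\le K+\gamma$, and $\|Bz\|\le\sqrt\gamma\|z\|$ whenever $Az=0$. We apply the latter bound to two matrices annihilated by $A$.

The first is $T-[0;0;Y]$, whose squared Frobenius norm is $\|T\|_F^2+y^2\le2y^2$. The second is $[0;I_d;-M]$, whose squared spectral norm is $1+\|M\|_2^2\le N$. We obtain

$$\|W-SY\|_F\le\sqrt{2\gamma}\,y\le y/5,\qquad\|B_M-SM\|_2\le\sqrt{\gamma N}. \tag{9}$$

From (8) and (9),

$$\langle Y,S^TW\rangle=\langle SY,W\rangle\ge\|W\|_F^2-\frac y5\|W\|_F\ge\Big(\frac34-\frac{\sqrt5}{10}\Big)y^2\ge\frac{y^2}2.$$

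Moreover, $\|S^TW\|_F^2\le\frac54(K+\gamma)y^2\le2Ky^2$. Therefore

$$\|Y^+\|_F^2\le y^2-\frac{y^2}{4K}+\frac{y^2}{8K},$$

which is (5). The matrix in (6) equals $(B_M-SM)^TW/(4K)$, so (6) follows from (8) and (9). $\blacksquare$

**Proof of Theorem 8** The routine may fail, so we test each execution of step 4, in the manner of Freivalds (1977). Inequality (5) is checked directly. The left side of (6) is estimated with Gaussian vectors in $\tilde O(N+d\ell)$ time, and we require the estimate to be at most $1.1$ times the right side. We repeat step 4 until both tests pass. With high probability, every round needs $O(\log(nd))$ attempts, and every accepted step satisfies (5), and also (6) with its right side tripled.

*Number of rounds.* Initially $\|Y\|_F\le2^q\sqrt N<2^b$. Step 1 only clears binary digits and step 5 rounds toward zero, so neither increases the norm. Thus $b$ digits always suffice. A nonzero integer matrix has norm at least $1$, so (5) shows that step 5 is executed at most $16Kb$ times. Also, the values of $y$ over all rounds sum to at most

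$$\frac{2^q\sqrt N}{1-\sqrt{1-1/(8K)}}\le16K\,2^q\sqrt N.$$

*Exactness.* The matrix $P+M^TY$ starts at $2^qM^TC$ and ends at $P$. Step 1 leaves it unchanged. The accepted updates in step 4 change it, in Frobenius norm, by a total of at most

$$\frac{\sqrt{\gamma N}}K\cdot16K\,2^q\sqrt N=\frac{2^q}4.$$

Each rounding in step 5 changes it by at most $\|M\|_F\sqrt{n\ell}\le N$, for a total of at most $16KbN\le2^q/8$. Every entry of $P/2^q$ is therefore within $3/8$ of the corresponding entry of the integer matrix $M^TC$.

*Cost.* Each direct product in step 1 takes $O(d\cdot\mathsf{nnz}(X_j))=O(N)$ time. The remaining planes have $t_j\le d$, so $A$ has the stated size. The matrix $T$ has at most one nonzero entry per row. Hence $W$, $S^TW$ and $B_M^TW$ can be computed in $\tilde O((n+d)r\ell)$ time. $\blacksquare$

**Completing the proof of Theorem 7.** Assume (iii). If $\ell>\min(n,d)$, the schoolbook product takes $O((n+d)\ell^2)$ time. Otherwise, split $M$ and $C$ into planes, which leaves $O(\log^2(nd))$ products of 0/1 matrices. Apply Theorem 8 to each with $K=\alpha^{-\kappa}$. Since $1/\alpha=\tilde O(\ell)$, the total time is

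$$\tilde O\Big(\alpha^{-\kappa}\big(N\alpha^{\kappa-\mu}+(n+d)\,\mathrm{poly}(\ell)\big)\Big)=\tilde O\big(\mathsf{nnz}(M)\,\ell^\mu+(n+d)\,\mathrm{poly}(\ell)\big).$$

This proves (i).

### 3.3. A Consequence for Projections

A near-optimal rank-$k$ subspace can be found in input-sparsity time (Clarkson and Woodruff, 2013). One might hope to choose such a subspace so that projecting the data onto it is also cheap. The same reduction shows that this freedom does not help.

**Corollary 10** *Suppose that, given a 0/1 matrix $A$ and $k\ge1$, an algorithm returns both $V$ and $AV$, where $V$ has $k$ orthonormal columns and $\|A-AVV^T\|_F^2\le2\tau_k(A)$. If it runs in time $\tilde O(\mathsf{nnz}(A)k^\mu+(n+d)\,\mathrm{poly}(k))$, then $\mu$ is a multiplication exponent.*

**Proof** Set $K=1$ and $k=2b\ell$. We may assume $k\le n$, since otherwise the schoolbook product takes $\tilde O(d\ell^2)$ time. In step 4 of Algorithm 2, run the given algorithm on $A^T$ and let $B=V^TA$.

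Since $\mathsf{rank}(X)\le k$, the matrix $A^TA-B^TB\succeq0$ has trace at most $2(\mathsf{nnz}(M)+n)\le N/4$. By (7),

$$0\le y^2-\|BT\|_F^2\le\theta N/4\le y^2/4.$$

This gives the conclusion of (8), which was the only use of the accuracy guarantee. $\blacksquare$

## 4. Tight Bounds for Distributed Matrices

Suppose that the rows of $A$ are divided among $s$ servers, and that a coordinator must output the sketch. Here the dependence on $1/K$ can be proved unconditionally.

**Theorem 11** *Let $\alpha\le1/4$, $d\ge s/\alpha$ and $1\le K\le s$. Every randomized protocol for $K$-dominated $(\alpha,0)$-cov-sketches communicates*

$$\Omega\Big(\frac{sd\log d}{K\alpha}\Big)$$

*bits, regardless of the number of rounds and the size of the output. Conversely, a sketch with $O(1/\alpha)$ rows can be computed with $O\big((s/K+\sqrt{s\log d})\,d/\alpha\big)$ words of $O(\log(nd))$ bits.*

The hard instances have $n\le d$. For $n\le\mathrm{poly}(d)$ and $K\le\sqrt{s/\log d}$, the two bounds agree up to a constant factor.

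### 4.1. Lower Bound

Let $\ell=\lfloor1/(4\alpha)\rfloor$, $n=s\ell$ and $d_0=d-n-\ell\ge d/2$. Let $J=[I_\ell;\dots;I_\ell]\in\mathbb R^{n\times\ell}$. Let $M=[M_1;\dots;M_s]$, where the $M_j$ are independent and uniform in $\{1,\dots,d\}^{\ell\times d_0}$. The input is

$$A=[wJ,\ M,\ I_n],\qquad w=d^2,$$

and server $j$ holds the $j$th group of $\ell$ rows. Note that $\|A\|_F^2\le2w^2n$.

**Structure of a correct output.** Let $B=[B_J,B_M,S]$ be correct. Domination gives $\|S\|_2^2\le K$. It also forces $B$ to vanish on the null space of $A$, so $B_J=wSJ$ and $B_M=SM$. Summing the accuracy guarantee over the first $\ell$ coordinates gives

$$w^2\|SJ\|_F^2\ge w^2n-2\alpha\ell w^2n\ge w^2n/2.$$

Write $S=[S_1,\dots,S_s]$ in blocks of $\ell$ columns, and let $r_j=\mathsf{rank}(S_j)$. Let $\Pi$ be the block diagonal matrix whose $j$th block projects onto the row space of $S_j$. Since $S=S\Pi$,

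$$\frac n2\le\|S\Pi J\|_F^2\le K\|\Pi J\|_F^2=K\sum_jr_j. \tag{10}$$

**Counting transcripts.** Fix the random bits so that the protocol is correct on at least $2/3$ of the inputs. A transcript determines the output, and the inputs that produce it form a product set $\mathcal R_1\times\dots\times\mathcal R_s$. Call a transcript *good* if its output is correct on at least half of this set. Good transcripts cover at least $1/3$ of all inputs.

For a good transcript, (10) holds, and $\sum_jS_jM_j=B_M$ on at least half of the product set. By fixing the other servers' inputs suitably, we see that $S_jM_j$ takes a single value on at least half of $\mathcal R_j$.

At most $d^{(\ell-r_j)d_0}$ matrices $M_j$ give that value, because some $\ell-r_j$ rows of $M_j$ determine the others. So the density of $\mathcal R_j$ is at most

$$\min(1,\,2d^{-r_jd_0})\le d^{-r_j(d_0-1)}.$$

By (10), each good transcript has probability at most $d^{-(d_0-1)n/(2K)}$. There are therefore at least $\frac13d^{(d_0-1)n/(2K)}$ transcripts. Taking logarithms proves the lower bound.

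### 4.2. Upper Bound

We use the singular value sampling of Huang et al. (2021), again with a floor on the probabilities. The servers first learn $F=\|A\|_F^2$, using $O(s)$ words. Each server computes the singular triples $(\sigma_i,u_i,v_i)$ of its matrix $A_j$, and discards those with $\sigma_i^2<\alpha F/s$. This causes total error at most $\alpha F$ and leaves at most $s/\alpha$ triples.

Let $\lambda=c\log d$ for a large constant $c$. Each remaining row $u_i^TA_j=\sigma_iv_i^T$ is sent independently with probability

$$p_i=\min\Big(1,\max\Big(\frac1K,\frac{\lambda s\sigma_i^4}{(\alpha F)^2}\Big)\Big),$$

rounded up to a power of two. The coordinator scales it by $1/\sqrt{p_i}$. The resulting matrix $G$ is $K$-dominated. Since $\min(1,x)\le\sqrt x$, its expected number of rows is $O((s/K+\sqrt{\lambda s})/\alpha)$. We abort if this bound is exceeded by a large constant factor.

**Correctness.** Consider a sum of independent, mean-zero, symmetric $d\times d$ matrices, each of norm at most $\rho$, whose second moments sum to a matrix of norm at most $v$. By the matrix Bernstein inequality (Tropp, 2012), its norm exceeds $t$ with probability at most $2d\exp(-t^2/(2v+2\rho t/3))$.

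In our sampling error, only triples with $p_i<1$ contribute. For these,

$$\frac{\sigma_i^2}{p_i}\le\frac{\alpha F}\lambda,\qquad\frac{\sigma_i^4}{p_i}\le\frac{(\alpha F)^2}{\lambda s}.$$

The $v_i$ of any one server are orthonormal, so we may take $\rho=\alpha F/\lambda$ and $v=(\alpha F)^2/\lambda$. The sampling error then exceeds $\alpha F$ with probability at most $2de^{-3\lambda/8}$.

Finally, the coordinator keeps the top $\lceil1/\alpha\rceil$ singular directions of $G$. This preserves domination, and by Weyl's inequality it adds error $O(\alpha F)$.

**Bit complexity.** Rounding the transmitted rows could destroy domination, so we round their coefficients instead. Let $U_j$ hold the retained left singular vectors of $A_j$. Shrinking it slightly and rounding gives a matrix $\tilde U_j$ with $O(\log(nd))$-bit entries such that $\|\tilde U_j\|_2\le1$ and $\|\tilde U_j-U_j\|_2\le\alpha/K$.

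The server sends the sampled rows of $\tilde U_j^TA_j$ exactly, together with their probabilities. Domination still holds because $\tilde U_j\tilde U_j^T\preceq I$. The matrix $G^TG$ changes by at most $\sum_j2K(\alpha/K)\|A_j\|_2^2\le2\alpha F$. Scaling $\alpha$ by a constant completes the proof of Theorem 11.

## 5. Conclusion

The two inequalities in the FD guarantee have different costs. Small covariance error alone costs a product with $k$ vectors, whereas the full guarantee costs a product with $k+1/\alpha$ vectors. Allowing overshoot $K$ divides the part that depends on $\alpha$ by $K$, both in time and in communication, until the cost of two-sided sketching is reached.

Two questions remain. The algorithm of Section 3.1 is offline, and we do not know whether every multiplication exponent can be attained in optimal streaming space. Also, our reduction tolerates an inverse polynomial additive violation of domination, while a violation of $\alpha\|A\|_F^2$ imposes no extra constraint. The cost between these two extremes is open.
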